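\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ua}{\overline{\alpha}}
\newcommand{\la}{\underline{\alpha}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}

\title{A Sharp Analysis of TD Learning with Data-Dependent Step-Sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unprojected linear TD learning on a single Markovian trajectory, with step-sizes that are positive definite matrices computed from that trajectory. We ask: \emph{which step-size rules converge, and how fast?} Suppose only that the step-sizes are non-increasing and lie between $t^{-b}I$ and $t^{-a}I$, where $0<a\le b<1$. They may depend on the data in any way, even on future data. For discount factor $\gamma$, the answer is governed by
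\[
\kappa=a-\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}\,(b-a).
\]
If $\kappa>0$, then almost surely all such rules have squared error $O(t^{-\kappa}\log^3t)$, and the exponent cannot be improved. If $\kappa<0$, even a deterministic per-coordinate schedule can make the iterates unbounded. The upper bound comes from a finite-time estimate that holds for all step-size sequences on one event. As an application, we show that TD learning with scalar, diagonal or full-matrix AdaGrad attains an $\tilde O(1/T)$ rate after averaging, with no projection and no knowledge of the problem.
\end{abstract}

\section{Introduction}

Policy evaluation is the task of estimating the discounted return of a fixed policy from the transitions it generates. The standard method is temporal-difference (TD) learning~\cite{sutton}, and its convergence with linear function approximation was established by Tsitsiklis and Van Roy~\cite{tvr}. Most of the theory concerns a scalar step-size fixed before any data are seen. In practice, step-sizes are computed from the data, and usually differ across coordinates. Our goal is to determine what this freedom costs.

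\medskip\noindent\textbf{Related Work.} Bhandari, Russo and Singal~\cite{bhandari} obtained finite-time bounds under Markovian sampling by projecting the iterates onto a ball. Srikant and Ying~\cite{srikant} removed the projection, and Mitra~\cite{mitra} showed that a short induction can do its job. The step-size in~\cite{srikant,mitra} depends on the mixing time and on the smallest eigenvalue of the feature covariance. Mitra suggested estimating these quantities from the trajectory, and posed the resulting dependence between step-sizes, iterates and samples as an open problem. Later work has weakened the prior knowledge needed by designing better deterministic scalar schedules~\cite{lee1,lee2,li}.

Less is known about step-sizes that do depend on the data. Sun et al.~\cite{sun} analyze TD learning with a scalar version of AdaGrad~\cite{duchi,mcmahan}, and Xiong et al.~\cite{xiong} analyze it with AMSGrad~\cite{reddi}. Both obtain $\tilde O(1/\sqrt T)$ rates, and both use a projection. Peng~\cite{peng} treats a rule based on state counts in the tabular case. An and Huo~\cite{an} study the central limit theorem under preconditioners that stabilize quickly enough. In optimization, adaptive methods can be analyzed without projection by following the objective function, as in~\cite{faw}. The TD direction is not a gradient, so this route is closed, and a change of preconditioner can increase the error. This leads to our question: \emph{which data-dependent step-sizes can unprojected TD learning tolerate, and at what price?}

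\medskip\noindent\textbf{Our Contribution.} Some restriction is needed, since a step-size that varies freely with the current state reweights the samples and can reproduce off-policy divergence~\cite{tvr}. We assume that the step-size matrices are non-increasing, and we make no assumption on how they are computed. The price is then determined by the exponent
\begin{equation}\label{eq:p}
\boxed{\;p\triangleq\frac{1-\sqrt{1-\gamma^2}}{1+\sqrt{1-\gamma^2}}\in(0,1).\;}
\end{equation}
Theorem~\ref{thm:main} shows that step-sizes between $\la I$ and $\ua I$ produce the error floor of a constant step-size $\ua(\ua/\la)^p$, up to problem constants and logarithms. Theorem~\ref{thm:rate} deduces the rate in the abstract. Theorem~\ref{thm:lower} shows that $p$ is exact for every $\gamma$, and that deterministic diagonal schedules already approach the worst case. Thus dependence on the data costs nothing in the exponent. The entire loss comes from changing the relative step-sizes of the coordinates.

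The proof has three parts. First, we find a Lyapunov function that bounds the growth of the noiseless recursion with the exact exponent. Second, we bound the response to noise using only partial sums of the noise, so the step-sizes never enter a probabilistic estimate. Third, an induction in the spirit of~\cite{mitra} handles the dependence of the noise on the iterates.

\medskip\noindent\textbf{Motivation and Applications.} Our results cover step-sizes built from estimated problem parameters, and so address the problem in~\cite{mitra}. They also apply to AdaGrad, whose step-sizes satisfy no useful bounds in advance. Theorem~\ref{thm:ada} removes the projection for this method, covers its diagonal and full-matrix versions, and gives an $\tilde O(1/T)$ rate for the averaged iterate. It needs no lower bound on the noise in any direction, and for fixed $\gamma$ its constants are polynomial in the problem parameters. Its proof uses both the strict inequality $p<1$ and the freedom to let step-sizes depend on the future.

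\section{Background on TD Learning}

A fixed policy $\mu$ induces a Markov chain $(s_t)$ on a finite state space, with transition matrix $P_\mu$ and rewards $r_t=R_\mu(s_t)$, where $|r_t|\le\bar r$. The discount factor is $\gamma\in(0,1)$. The value at state $s$ is approximated by $\langle\phi(s),\theta\rangle$ with $\theta\in\mathbb R^K$. Let $\Phi$ be the matrix with rows $\phi(s)^\top$. We write $\norm\cdot$ for the Euclidean and operator norms, $\norm x_M^2=x^\top Mx$, and $\preceq$ for the positive semidefinite order.

\begin{assumption}\label{ass}
The chain is irreducible and aperiodic, $\Phi$ has full column rank, and $\norm{\phi(s)}\le1$ for all $s$.
\end{assumption}

Let $D$ be the diagonal matrix of stationary probabilities, let $\omega>0$ be the smallest eigenvalue of $\Sigma=\Phi^\top D\Phi$, and put $\lambda=\omega(1-\gamma)<1$. Let $\tau$ be the mixing time of $X_t=(s_t,s_{t+1})$ at total variation distance $1/4$. The distance to stationarity after $j$ steps is then at most $2^{-\lfloor j/\tau\rfloor}$~\cite{levin}. The initial state is arbitrary.

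\medskip\noindent\textbf{The \texttt{TD}(0) Algorithm.} Given symmetric positive definite step-sizes $M_t$, the update is
\begin{equation}\label{eq:td}
\theta_{t+1}=\theta_t+M_tg_t,\qquad g_t=g(\theta_t;X_t)=\big(r_t+\langle\gamma\phi(s_{t+1})-\phi(s_t),\theta_t\rangle\big)\phi(s_t).
\end{equation}
The target $\theta^*$ is the unique zero of the stationary mean of $g(\cdot\,;X_t)$~\cite{tvr}. Define
\[
x_t=\theta_t-\theta^*,\qquad \xi_t=g(\theta^*;X_t),\qquad A_t=\phi(s_t)\big(\phi(s_t)-\gamma\phi(s_{t+1})\big)^\top,
\]
and $\sigma=\max\{1,\bar r,\norm{\theta^*}\}$. The stationary mean of $A_t$ is $A=\Phi^\top D(I-\gamma P_\mu)\Phi$. We have $\norm{A_t},\norm A\le2$ and $\norm{\xi_t}\le3\sigma$, so $\norm{g_t}\le3(\sigma+\norm{x_t})$. The update becomes
\begin{equation}\label{eq:rec}
x_{t+1}=(I-M_tA)x_t+M_t\zeta_t,
\end{equation}
with disturbance $\zeta_t=\xi_t-(A_t-A)x_t$.

\section{Convergence Analysis}

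We need two basic facts, both proved in the Appendix. The first quantifies how far $A$ is from being symmetric. Let $S=(A+A^\top)/2$.

\begin{lemma}\label{lem:sector}
We have $\lambda I\preceq S\preceq2I$. With $k=p/(1-p)$, all $u,z\in\mathbb R^K$ satisfy
\[
-(u^\top Sz)(u^\top Az)\le k\,\norm u_S^2\norm z_S^2 .
\]
\end{lemma}

The second is the only probabilistic input to Theorems~\ref{thm:main} and~\ref{thm:rate}. It does not involve the algorithm.

\begin{lemma}\label{lem:event}
There is a universal constant $C\ge1$ such that the following holds. Let $T\ge1$, $\delta\in(0,1)$ and $\nu=C\sqrt{\tau\log(eT/\delta)}$. On an event $\mathcal E(T,\delta)$ of probability at least $1-\delta$, every interval $J\subseteq\{0,\dots,T\}$ satisfies
\[
\Big\lVert\sum_{j\in J}(A_j-A)\Big\rVert\le\nu\sqrt{|J|},\qquad
\Big\lVert\sum_{j\in J}\xi_j\Big\rVert\le\nu\sigma\sqrt{|J|}.
\]
\end{lemma}

On this event, summation by parts gives, for any step-sizes,
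\begin{equation}\label{eq:partial}
\Big\lVert\sum_{j\in J}\zeta_j\Big\rVert\le\nu\sqrt{|J|}\,\Big(\sigma+\max_{j\in J}\norm{x_j}+\sum_{j:\ j,j+1\in J}\norm{x_{j+1}-x_j}\Big).
\end{equation}

Now fix a window $0\le s<T$ on which
\begin{equation}\label{eq:window}
\ua I\succeq M_s\succeq M_{s+1}\succeq\dots\succeq M_T\succeq\la I\succ0,\qquad
\rho\triangleq\ua/\la,\qquad\ell\triangleq\log(eT\rho).
\end{equation}
For $s\le j\le t\le T$, let $\Psi_{t,j}=(I-M_{t-1}A)\cdots(I-M_jA)$, with $\Psi_{t,t}=I$. Let $Y\ge1$ be the largest of the norms $\norm{\Psi_{t,j}}$.

Here is the idea for bounding $Y$. If $A$ were symmetric, $L=z^\top Az$ would decrease along the noiseless recursion. In general it can increase. The quantity $V=\norm{Az}_{M_t}^2$ does decrease, but it only yields $Y^2=O(\rho)$. Lemma~\ref{lem:sector} says that a relative increase of $L$ forces a proportional relative decrease of $V$. A weighted geometric mean of the two is therefore monotone.

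\begin{lemma}\label{lem:amp}
Suppose \eqref{eq:window} holds and $\ua\le\lambda/(4\ell)$. Then
\[
Y\le Y_0\triangleq4\lambda^{-3/2}\rho^{p/2},\qquad
\norm{\Psi_{t,j}}^2\le4\rho\lambda^{-2}e^{-\lambda\la(t-j)}.
\]
\end{lemma}

\begin{proof}
Fix $z_j\ne0$ and let $z_t=\Psi_{t,j}z_j$, which is nonzero since $\norm{M_tA}<1$. Put
\[
u_t=M_tAz_t,\qquad L_t=\norm{z_t}_S^2,\qquad V_t=\norm{Az_t}_{M_t}^2=u_t^\top Az_t,\qquad
\varepsilon=\frac{2\ua}\lambda\le\frac1{2\ell}\le\frac12 .
\]
Since $\lambda\norm z\le\norm{Az}\le2\norm z$ and $\lambda\norm z^2\le z^\top Az\le\norm z\norm{Az}$, we have
\begin{equation}\label{eq:ratio}
\lambda\la\le V_t/L_t\le2\varepsilon .
\end{equation}
Using $z_{t+1}=z_t-u_t$ and $M_{t+1}\preceq M_t$,
\begin{equation}\label{eq:V}
V_{t+1}\le V_t-2\norm{u_t}_S^2+\norm{Au_t}_{M_t}^2\le V_t-2(1-\varepsilon)\norm{u_t}_S^2\le V_t-\norm{u_t}_S^2 .
\end{equation}
As $\norm{u_t}_S^2\ge\lambda\la V_t$, we get $V_t\le e^{-\lambda\la(t-j)}V_j$. The second claim follows from $\la\lambda^2\norm{z_t}^2\le V_t\le4\ua\norm{z_t}^2$.

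Next let $d_t=\norm{u_t}_S^2/V_t$. Lemma~\ref{lem:sector} gives $-u_t^\top Sz_t\le kd_tL_t$. Hence, by \eqref{eq:ratio} and \eqref{eq:V},
\[
\frac{L_{t+1}}{L_t}=1-\frac{2u_t^\top Sz_t}{L_t}+d_t\frac{V_t}{L_t}\le e^{2(k+\varepsilon)d_t},\qquad
\frac{V_{t+1}}{V_t}\le e^{-2(1-\varepsilon)d_t}.
\]
So $L_t^{1-\varepsilon}V_t^{k+\varepsilon}$ is non-increasing. Equivalently,
\begin{equation}\label{eq:lyap}
\boxed{\;L_t\,(V_t/L_t)^{p_\varepsilon}\ \text{ is non-increasing},\qquad p_\varepsilon=\frac{k+\varepsilon}{k+1}\le\min\{1,p+\varepsilon\}.\;}
\end{equation}
With \eqref{eq:ratio}, this gives $L_t\le(4\rho/\lambda^2)^{p_\varepsilon}L_j$, and so $\norm{z_t}^2\le8\lambda^{-3}\rho^{p+\varepsilon}\norm{z_j}^2$. Finally, $\rho^\varepsilon\le e^{1/2}<2$.
\end{proof}

We turn to the disturbance. The recursion has a memory of order $1/\la$ steps, and bounding the effect of each step separately would cost an extra factor $\rho$. The next lemma reduces this factor to a logarithm.

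\begin{lemma}\label{lem:noise}
Suppose \eqref{eq:window} holds and $\ua\le\lambda/(4\ell)$. Let $(x_j)$ satisfy \eqref{eq:rec} with an arbitrary sequence $(\zeta_j)$, and let $s<t\le T$. If $\norm{\sum_{j\in J}\zeta_j}\le Z$ for all intervals $J\subseteq\{s,\dots,t-1\}$ of length at most $n=\lceil1/\ua\rceil$, then
\[
\norm{x_t-\Psi_{t,s}x_s}\le11K\ell\lambda^{-1}\,Y\ua Z .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$. For $s\le j<t$, put $y_j=\Psi_{t,j+1}^\top v$ and $w_j=M_jy_j$. Then
\[
v^\top(x_t-\Psi_{t,s}x_s)=\sum_{j=s}^{t-1}w_j^\top\zeta_j,\qquad y_{j-1}=y_j-A^\top w_j,\qquad\norm{y_j}\le Y .
\]
We bound the total size of the weights $w_j$, and then their total variation.

Let $W_j=\norm{y_j}_{M_j}^2=w_j^\top y_j\le Y\norm{w_j}$. Since $4\ua\le\lambda$,
\[
W_j'\triangleq\norm{y_j-A^\top w_j}_{M_j}^2\le W_j-\lambda\norm{w_j}^2 .
\]
For $j>s$, all eigenvalues of $M_j^{-1}M_{j-1}$ are at least $1$, so the largest is at most their product $q_j=\det M_{j-1}/\det M_j$. Thus $W_{j-1}\le q_jW_j'$. With $c=Y^2/T$, it follows that
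\[
\frac{\lambda\norm{w_j}^2}{W_j+c}\le\log\frac{W_j+c}{W_j'+c}\le\log\frac{W_j+c}{W_{j-1}+c}+\log q_j .
\]
For $j=s$, the middle term is at most $\log((W_s+c)/c)$. Summing, and using $W_{t-1}\le1$,
\[
\sum_j\frac{\lambda\norm{w_j}^2}{W_j+c}\le\log(1+T)+K\log\rho\le K\ell .
\]
If $\norm{w_j}\ge Y/T$, then $W_j+c\le2Y\norm{w_j}$. The remaining weights have total norm at most $Y$. Therefore
\begin{equation}\label{eq:mass}
\sum_j\norm{w_j}\le3YK\ell/\lambda .
\end{equation}
Next, $w_{j-1}-w_j=(M_{j-1}-M_j)y_{j-1}-M_jA^\top w_j$. The norm of a positive semidefinite matrix is at most its trace, so $\sum_j\norm{M_{j-1}-M_j}\le K\ua$. Hence
\begin{equation}\label{eq:var}
\sum_j\norm{w_{j-1}-w_j}\le7\ua YK\ell/\lambda .
\end{equation}

Split $\{s,\dots,t-1\}$ into blocks of length $n$, with at most one shorter block. In a block $J$, sum by parts outward from an index where $\norm{w_j}$ is smallest. This gives
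\[
\Big|\sum_{j\in J}w_j^\top\zeta_j\Big|\le Z\Big(\min_{j\in J}\norm{w_j}+\sum_{j:\ j-1,j\in J}\norm{w_{j-1}-w_j}\Big).
\]
The minimum is at most $\ua\sum_{j\in J}\norm{w_j}$ in a full block, and at most $\ua Y$ in the short one. Summing over blocks and using \eqref{eq:mass} and \eqref{eq:var} proves the claim.
\end{proof}

We can now state the main finite-time result. Define
\[
\Gamma\triangleq264\,\nu K\ell\lambda^{-5/2}\sqrt{\ua\rho^p},\qquad
m\triangleq\Big\lceil\frac{\log(64\rho/\lambda^2)}{\lambda\la}\Big\rceil .
\]

\begin{theorem}[\textbf{One bound for all step-size rules}]\label{thm:main}
On the event $\mathcal E(T,\delta)$, the following holds simultaneously for all $s$, $\theta_s$, $\la$, $\ua$, and all step-sizes satisfying \eqref{eq:window}. If $\Gamma\le1/4$, then
\[
\norm{\theta_t-\theta^*}\le2Y_0\,2^{-\lfloor(t-s)/m\rfloor}\norm{\theta_s-\theta^*}+2\Gamma\sigma,\qquad s\le t\le T .
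\]
\end{theorem}

\begin{proof}
The condition $\Gamma\le1/4$ implies $\ua\le\lambda/(4\ell)$. Fix $s\le j<t\le T$ and put $R=\sigma+\max_{j\le i<t}\norm{x_i}$. Steps in this range have length at most $3\ua R$. Since $(n-1)\ua\le1$, inequality \eqref{eq:partial} allows $Z=4\nu\sqrt nR$, and then $\ua Z\le6\nu\sqrt{\ua}R$. Lemmas~\ref{lem:amp} and~\ref{lem:noise}, started at time $j$, give
\begin{equation}\label{eq:loop}
\norm{x_t}\le\norm{\Psi_{t,j}}\norm{x_j}+\Gamma\sigma+\tfrac14\max_{j\le i<t}\norm{x_i}.
\end{equation}
Let $B_t$ denote the claimed bound, which is non-increasing in $t$. We argue by induction, the case $t=s$ being clear. If $t<s+m$, take $j=s$ in \eqref{eq:loop} to get
\[
\norm{x_t}\le Y_0\norm{x_s}+\Gamma\sigma+B_s/4\le B_s=B_t .
\]
Otherwise take $j=t-m$. Then $\norm{\Psi_{t,j}}\le1/4$ by Lemma~\ref{lem:amp}, so $\norm{x_t}\le B_{t-m}/2+\Gamma\sigma=B_t$.
\end{proof}

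The squared error thus settles at $\tilde O(K^2\lambda^{-5}\tau\sigma^2\,\ua\rho^p)$. The rate for decaying step-sizes follows directly.

\begin{theorem}[\textbf{Convergence rate}]\label{thm:rate}
Let $0<a\le b<1$, and suppose that $\kappa\triangleq a-p(b-a)>0$. On an event of probability one, every non-increasing sequence $(M_t)$ that satisfies $c_1t^{-b}I\preceq M_t\preceq c_2t^{-a}I$ for some $c_1,c_2>0$ and all $t\ge1$ yields
\[
\norm{\theta_t-\theta^*}^2=O(t^{-\kappa}\log^3t).
\]
\end{theorem}

\begin{proof}
By the Borel--Cantelli lemma, almost surely $\mathcal E(T,1/T)$ holds for all large powers of two $T$. Apply Theorem~\ref{thm:main} with $s=T/4$, $\ua=c_2s^{-a}$ and $\la=c_1T^{-b}$. Then $\Gamma^2=O(T^{-\kappa}\log^3T)$ and $m=O(T^b\log T)$. For large $T$ and $T/2\le t\le T$, we get
\[
\norm{x_t}\le T^{-1}\norm{x_{T/4}}+O(T^{-\kappa/2}\log^{3/2}T).
\]
Taking $t=T/2$ shows that the errors at powers of two are bounded. The same inequality then gives the claim.
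\end{proof}

The condition $\kappa>0$ reads $2a>(1-\sqrt{1-\gamma^2})\,b$, and it always holds if $a\ge1/2$. When $a=b$, the exponent is the usual one for the step-size $t^{-a}$. The next result shows that it is also exact when $a<b$.

\begin{theorem}[\textbf{Sharpness}]\label{thm:lower}
Let $\gamma\in(0,1)$, $0<a<b<1$ and $\varepsilon>0$. There is a problem with discount factor $\gamma$ that satisfies Assumption~\ref{ass} and admits, from $\theta_0=0$, deterministic, diagonal, non-increasing schedules of the following two kinds.
\begin{enumerate}
\item[(i)] We have $t^{-b}I\preceq M_t\preceq t^{-a}I$ for $t\ge1$, and $\limsup_tt^{\kappa+\varepsilon}\norm{\theta_t-\theta^*}^2=\infty$ almost surely. In particular, if $\kappa<0$, the iterates can be almost surely unbounded.
\item[(ii)] Every diagonal entry of $M_t$ is of order $1/t$, and $\limsup_tt^{-p+\varepsilon}\norm{\theta_t-\theta^*}^2=\infty$ with probability at least $1-\varepsilon$.
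\end{enumerate}
\end{theorem}

The proof is in the Appendix. The schedule lowers the step-sizes of the coordinates in rotation, which moves the error outward along a logarithmic spiral. Part (ii) shows that the requirement $b<1$ cannot be dropped. For every $\gamma>0$, TD learning can diverge even though each coordinate has a monotone step-size that satisfies the Robbins--Monro conditions.

\begin{remark}\label{rem:scalar}
The exponent $p$ enters only through the bound on $Y$. For scalar step-sizes $\alpha_t\le\lambda/2$, we have $\norm{I-\alpha_tA}\le1$, so $Y=1$. For reversible chains, $A$ is symmetric, so Lemma~\ref{lem:sector} holds with $k=0$. In both cases, Theorems~\ref{thm:main} and~\ref{thm:rate} hold with $p$ replaced by $0$.
\end{remark}

\noindent\textbf{Comments on our analysis.} Deducing convergence from sample-path conditions on the noise is a classical approach~\cite{kushner,kouritzin}. The function $V$ is of Krasovskii's type~\cite{krasovskii}, and Lemma~\ref{lem:sector} rests on the non-expansiveness of $P_\mu$ proved in~\cite{tvr}. Controlling an iterate-dependent disturbance by induction is the idea of~\cite{mitra}. The new ingredients are the interpolated function \eqref{eq:lyap}, which produces the exact exponent, and Lemma~\ref{lem:noise}, which preserves that exponent in the presence of noise. We have not optimized the factors of $K$ and $1/\lambda$. For a deterministic scalar step-size, they are worse than those in~\cite{mitra}.

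\section{Applications of our Analysis Technique}

$\bullet$ \textbf{Step-Sizes from Estimated Parameters.} Let $\hat\alpha_t$ be any step-size proposed from the data, for example from running estimates of $\tau$ and $\omega$, as suggested in~\cite{mitra}. Fix $0<a\le b<1$, and set $\alpha_0=1$ and
\[
\alpha_t=\min\big\{\alpha_{t-1},\ t^{-a},\ \max\{\hat\alpha_t,t^{-b}\}\big\}.
\]
By Remark~\ref{rem:scalar}, the squared error is almost surely $O(t^{-a}\log^3t)$, whatever the estimators are. Similarly, Theorem~\ref{thm:main} with $\rho=1$ covers a constant step-size selected after the whole trajectory has been inspected. Neither scheme requires sample splitting.

\medskip\noindent$\bullet$ \textbf{AdaGrad.} Fix any $\eta,h>0$. AdaGrad~\cite{duchi,mcmahan} uses
\[
M_t=\eta G_t^{-1/2},\qquad G_t=h^2I+\sum_{j=0}^t\mathcal B(g_j).
\]
Here $\mathcal B(g)$ is either $\norm g^2I$, or the block-diagonal part of $gg^\top$ for a fixed partition of the coordinates. This includes the scalar, diagonal and full-matrix versions. Theorem~\ref{thm:main} does not apply as it stands. The step-size can stay large in directions that see little noise, and it becomes very small if the iterates grow. Let $\bar\theta_T=T^{-1}\sum_{t<T}\theta_t$.

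\begin{theorem}\label{thm:ada}
There is a universal polynomial $\mathsf P$ in
\[
K,\ \tau,\ 1/\lambda,\ \sigma,\ \norm{\theta_0},\ \eta,\ 1/\eta,\ h,\ \log(1+1/h),\ \log(eT/\delta)
\]
such that, with $B=\mathsf P^{1/(1-p)}$, AdaGrad satisfies the following with probability at least $1-\delta$:
\[
\max_{t\le T}\norm{\theta_t-\theta^*}\le B,\qquad
\frac1T\sum_{t<T}\norm{\theta_t-\theta^*}^2\le\frac B{\sqrt T},\qquad
\norm{\bar\theta_T-\theta^*}^2\le\frac BT .
\]
\end{theorem}

The proof uses a refinement of Lemma~\ref{lem:amp}, proved in the Appendix. It says that $\rho$ can be replaced by a measure of how quickly the step-sizes change.

\begin{lemma}\label{lem:slow}
In the setting of Lemma~\ref{lem:amp}, suppose that $\norm{M_t^{-1}-M_j^{-1}}\le G\sqrt{t-j}$ for some $G>0$ and all $s\le j\le t\le T$. Then $Y^2\le C\ell^2\lambda^{-8}(1+\ua G^2)^p$ for a universal constant $C$.
\end{lemma}

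\begin{proof}[Proof of Theorem~\ref{thm:ada}]
We write $\lesssim$ for inequality up to a universal polynomial in the listed quantities. We work on $\mathcal E(T,\delta/2)$. Put $H_t=M_t^{-1}$, $\Delta_t=x_{t+1}-x_t$ and $R=\sigma+\max_{t\le T}\norm{x_t}$.

\emph{Step 1: two properties of AdaGrad.} With $G_{-1}=h^2I$, the standard log-determinant inequality~\cite{hazan} gives
\[
\norm{\Delta_t}^2\le\eta^2\tr\big(G_t^{-1}(G_t-G_{t-1})\big)\le\eta^2\min\Big\{K,\ \log\frac{\det G_t}{\det G_{t-1}}\Big\}.
\]
The first bound shows that $\norm{g_t}\lesssim t+1$. The second then gives
\begin{equation}\label{eq:energy}
E\triangleq\sum_{t\le T}\norm{\Delta_t}^2\lesssim1 .
\end{equation}
For $-1\le j\le t\le T$ and $c=3R\sqrt{t-j}$, we have $G_j\preceq G_t\preceq G_j+c^2I\preceq(G_j^{1/2}+cI)^2$. The square root is operator monotone, so
\begin{equation}\label{eq:holder}
0\preceq H_t-H_j\preceq(3R/\eta)\sqrt{t-j}\;I .
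\end{equation}

\emph{Step 2: boundedness.} Define $\widetilde M_t=(H_t+RI)^{-1}$. Through $R$, these matrices depend on the entire trajectory. Since $H_t\Delta_t=-Ax_t+\zeta_t$, the same iterates satisfy
\[
x_{t+1}=(I-\widetilde M_tA)x_t+\widetilde M_t(\zeta_t+R\Delta_t).
\]
The sequence $(\widetilde M_t)$ satisfies \eqref{eq:window} with $s=0$, $\ua=1/R$ and $\rho\lesssim\sqrt T$, so $\ell\lesssim1$. If $R<4\ell/\lambda$, then $R\lesssim1$ already. Otherwise Lemma~\ref{lem:noise} applies with $n=\lceil R\rceil$. By \eqref{eq:partial}, \eqref{eq:energy} and the Cauchy--Schwarz inequality, we may take
\[
Z=\nu\sqrt n\,\big(R+\sqrt{nE}\big)+R\sqrt{nE}\lesssim R^{3/2}.
\]
With $Y$ computed from $(\widetilde M_t)$, the lemma gives $R\lesssim Y\sqrt R$, that is,
\begin{equation}\label{eq:RY}
R\lesssim Y^2 .
\end{equation}
By \eqref{eq:holder}, Lemma~\ref{lem:slow} applies with $G=3R/\eta$ and gives $Y^2\lesssim R^p$. Hence $R^{1-p}\lesssim1$. So $R\le B_0$ for a deterministic $B_0$ with $B_0^{1-p}\lesssim1$.

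\emph{Step 3: sums of the disturbance.} Let $F(x;X)$ be a coordinate of $g(\theta^*+x;X)+Ax$, or the inner product of this vector with $x$. It has stationary mean zero for each $x$. On the ball $\norm x\le B_0$, it is bounded by $O(B_0^2)$ and is $O(B_0^2)$-Lipschitz in $x$. By geometric mixing, the function $\hat F(x;X)=\sum_{j\ge0}\E[F(x;X_j)\mid X_0=X]$ has the same two properties with constant $O(\tau B_0^2)$. Moreover,
\begin{align*}
F(x_t;X_t)={}&\big[\hat F(x_t;X_t)-\hat F(x_t;X_{t+1})\big]\\
&+\big[\hat F(x_t;X_{t+1})-\E[\hat F(x_t;X_{t+1})\mid X_0,\dots,X_t]\big].
\end{align*}
After shifting the index, the first brackets sum over $t<T$ to $O(\tau B_0^2)(1+\sqrt{TE})$. The second brackets are martingale differences. We stop their sum when $x_t$ first leaves the ball, and apply Azuma's inequality to each of the $K+1$ choices of $F$. Outside a further event of probability $\delta/2$,
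\begin{equation}\label{eq:sums}
\Big\lVert\sum_{t<T}\zeta_t\Big\rVert+\Big|\sum_{t<T}x_t^\top\zeta_t\Big|\lesssim B_0^2\sqrt T .
\end{equation}

\emph{Step 4: rates.} By \eqref{eq:holder}, $\tr H_T\lesssim B_0\sqrt T$. Summation by parts gives $\norm{\sum_{t<T}H_t\Delta_t}\le2B_0\tr H_T$. Since $Ax_t=\zeta_t-H_t\Delta_t$, inequality \eqref{eq:sums} yields $\norm{\bar\theta_T-\theta^*}\lesssim B_0^2/\sqrt T$. Finally, summing the identity
\[
\norm{x_{t+1}}_{H_t}^2=\norm{x_t}_{H_t}^2-2x_t^\top Ax_t+2x_t^\top\zeta_t+\norm{\Delta_t}_{H_t}^2
\]
gives
\[
2\lambda\sum_{t<T}\norm{x_t}^2\le(B_0^2+E)\tr H_T+2\sum_{t<T}x_t^\top\zeta_t\lesssim B_0^3\sqrt T .
\]
Enlarging the polynomial completes the proof.
\end{proof}

\noindent$\bullet$ \textbf{AMSGrad.} Without momentum, AMSGrad~\cite{reddi} is the diagonal rule
\[
v_{t,i}=\beta v_{t-1,i}+(1-\beta)g_{t,i}^2,\qquad
(M_t)_{ii}=\frac{\eta}{\sqrt{t+1}\,\big(h+\max_{j\le t}\sqrt{v_{j,i}}\big)},
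\]
where $v_{-1}=0$, $\beta\in[0,1)$ and $\eta,h>0$.

\begin{corollary}
For all $\beta$, $\eta$ and $h$, AMSGrad satisfies $\norm{\theta_t-\theta^*}^2=O(t^{-1/2}\log^3t)$ almost surely.
\end{corollary}

\begin{proof}
Since $(t+1)\max_{j\le t}v_{j,i}\ge(1-\beta)\sum_{j\le t}g_{j,i}^2$, the bound \eqref{eq:energy} holds with constants that also depend on $\beta$. We have $H_t\preceq\eta^{-1}(h+3R)\sqrt{T+1}\,I$ for $t\le T$. The derivation of \eqref{eq:RY} therefore applies, again with $\rho\lesssim\sqrt T$, and Lemma~\ref{lem:amp} gives $R\lesssim T^{p/2}$. Take $\delta=1/T$ along powers of two. Almost surely, the hypotheses of Theorem~\ref{thm:rate} then hold with $a=1/2$ and $b=(3+p)/4$. So the iterates converge, and in particular the $g_t$ are bounded. We can now apply Theorem~\ref{thm:rate} again with $a=b=1/2$.
\end{proof}

\section{Conclusion}

We determined the worst-case rate of unprojected TD learning over all non-increasing, data-dependent matrix step-sizes within polynomial envelopes, together with the threshold between convergence and divergence. The same estimates give a projection-free $\tilde O(1/T)$ guarantee for AdaGrad. Several questions remain.
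\begin{enumerate}
\item The degree of the bound in Theorem~\ref{thm:ada} is of order $1/\sqrt{1-\gamma}$. We do not know whether a degree independent of $\gamma$ is possible.
\item Theorem~\ref{thm:ada} bounds all iterates, but it gives rates only for averages. We also leave open the boundary case $\kappa=0$ of Theorem~\ref{thm:rate}.
\item Lemma~\ref{lem:noise} uses linearity of the mean update. It would be useful to find the corresponding exponent for nonlinear stochastic approximation, and for updates with momentum or eligibility traces.
\end{enumerate}

\appendix
\section{Omitted Proofs}

\noindent\textbf{Proof of Lemma~\ref{lem:sector}.} We use the inequality $\norm{P_\mu f}_D\le\norm f_D$ from~\cite{tvr}. It follows from Jensen's inequality and also holds for complex $f$. For $v\in\mathbb C^K$, it places $v^*Av$ in the disc with center $v^*\Sigma v$ and radius $\gamma\,v^*\Sigma v$. This proves $\lambda I\preceq S\preceq2I$. With $\psi=\arcsin\gamma$, it also proves
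\[
|\operatorname{Im}v^*Av|\le\tan\psi\cdot\operatorname{Re}v^*Av .
\]
Let $N=A-S$. Taking $v=u+\ii z$ with $\norm u_S=\norm z_S=1$, and then rescaling, gives $|u^\top Nz|\le\tan\psi\,\norm u_S\norm z_S$ for all real $u,z$.

Now let $\norm u_S=\norm z_S=1$ and $c=u^\top Sz$. Write $|c|=\sin\vartheta$ with $\vartheta\in[0,\pi/2]$. Since $z^\top Nz=0$, we have $|u^\top Nz|=|(u-cz)^\top Nz|\le\tan\psi\cos\vartheta$. Therefore
\[
-(u^\top Sz)(u^\top Az)\le-\sin^2\vartheta+\tan\psi\sin\vartheta\cos\vartheta
=\frac{\cos2\vartheta+\tan\psi\sin2\vartheta-1}2\le\frac{\sec\psi-1}2 .
\]
The right side equals $k$, because $p=(1-\cos\psi)/(1+\cos\psi)=\tan^2(\psi/2)$. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:event}.} We use McDiarmid's inequality for Markov chains~\cite{paulin}: if a function $f$ of $n$ consecutive states changes by at most $2$ when one argument changes, then
\[
\mathbb P(|f-\E f|\ge y)\le2\exp\big(-cy^2/(\tau n)\big)
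\]
for a universal $c>0$ and any initial distribution.

Let $F(X_j)$ be $\xi_j/(3\sigma)$, or $(A_j-A)/4$ with the Frobenius norm. Then $\norm F\le1$, and $F$ has stationary mean zero. So $\norm{\E[F(X_j)\mid X_i]}\le2\cdot2^{-\lfloor(j-i)/\tau\rfloor}$ for $j\ge i$. For $f=\norm{\sum_{j\in J}F(X_j)}$, expanding the square gives $\E f^2\le(1+8\tau)|J|$. The claim follows from the quoted inequality and a union bound over at most $(T+1)^2$ intervals. \qed

\medskip\noindent\textbf{Proof of Lemma~\ref{lem:slow}.} We keep the notation from the proof of Lemma~\ref{lem:amp}, with $\norm{z_j}=1$. We must bound $X=\max_{j\le t\le T}\norm{z_t}$. Below, $C$ denotes universal constants.

\emph{Short times.} Fix $1\le n\le T$, and let $t'\ge j$ be the first time, if any, at which $V_t\le L_t/n$. Before $t'$, \eqref{eq:ratio} and \eqref{eq:lyap} give $L_t\le(2\varepsilon n)^{p_\varepsilon}L_j$. A single step multiplies $L_t$ by at most $4$, since $\norm{u_t}_S^2\le V_t\le L_t$. For $t'\le t\le j+n$, inequality \eqref{eq:V} gives $\norm{z_t-z_{t'}}_S^2\le nV_{t'}\le L_{t'}$. Thus $L_t\le16\max\{1,2\varepsilon n\}^{p_\varepsilon}L_j$ for all $t\le j+n$. As $(1+\ua n)^\varepsilon\le e^{1/2}$, we obtain
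\begin{equation}\label{eq:short}
\norm{z_t}^2\le C\lambda^{-2}(1+\ua n)^p\qquad\text{for } j\le t\le\min\{j+n,T\}.
\end{equation}
This also holds for $n>T$, since the right side increases with $n$.

\emph{A frozen step-size.} Let $H=M_j^{-1}$. For a complex unit vector $v$, put $c_1=v^*Hv\ge4/\lambda$ and $c_2=v^*Av$. Then
\[
|c_1-c_2|^2\le c_1^2-2\lambda c_1+4\le(c_1-\lambda/2)^2 .
\]
So $|(y-1)c_1+c_2|\ge\lambda/2$ for every complex $y$ with $|y|\ge1$. For these $y$, the matrix $\mathcal R(y)=((y-1)H+A)^{-1}$ therefore exists and has norm at most $2/\lambda$. Moreover, for $y\ne1$,
\[
\big(yI-(I-M_jA)\big)^{-1}=\frac{I-\mathcal R(y)A}{y-1},
\]
which has norm at most $5/(\lambda|y-1|)$. As in~\cite{tadmor}, Cauchy's formula on the circle $|y|=1+1/T$ now gives
\begin{equation}\label{eq:frozen}
\norm{\hat z_t}\le C\ell/\lambda\quad\text{for } j\le t\le T,\qquad\text{where }\hat z_t=(I-M_jA)^{t-j}z_j .
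\end{equation}

\emph{Long times.} Since $V_t\le2X\norm{u_t}$, inequality \eqref{eq:V} gives $V_{t+1}\le V_t-\lambda V_t^2/(4X^2)$. Hence $V_{j+i}\le4X^2/(\lambda i)$ for $i\ge1$. Using \eqref{eq:V} again, and then summing over $i$,
\begin{equation}\label{eq:tail}
\sum_{t=j+i}^{T-1}\norm{u_t}^2\le\frac{4X^2}{\lambda^2i},\qquad
\sum_{t=j}^{T-1}(t-j)\norm{u_t}^2\le\frac{4X^2\ell}{\lambda^2}.
\end{equation}
The difference $e_t=z_t-\hat z_t$ satisfies $e_j=0$ and
\[
H(e_{t+1}-e_t)=-Ae_t+f_t,\qquad f_t=(M_t^{-1}-H)u_t .
\]
This is a stable linear system with transfer function $\mathcal R$. Extend $f_t$ by zero for $t\ge T$. Parseval's identity and \eqref{eq:tail} give
\[
\sum_{t=j}^T\norm{e_t}^2\le\frac4{\lambda^2}\sum_t\norm{f_t}^2\le\frac{16G^2X^2\ell}{\lambda^4}.
\]
Let $n_1=\lceil256G^2\ell/\lambda^4\rceil$ and $n_2=\lceil65n_1/\lambda^2\rceil$, and suppose $t\ge j+n_2$. Some $t_1\in(t-n_1,t]$ has $\norm{e_{t_1}}\le X/4$. Since $t_1-j\ge64n_1/\lambda^2$, the first bound in \eqref{eq:tail} and the Cauchy--Schwarz inequality give $\norm{z_t-z_{t_1}}\le X/4$. By \eqref{eq:frozen}, $\norm{z_t}\le C\ell/\lambda+X/2$.

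So either $X\le2C\ell/\lambda$, or the maximum $X$ is attained before time $j+n_2$. In the second case we apply \eqref{eq:short}, noting that $1+\ua n_2\le C\ell\lambda^{-6}(1+\ua G^2)$. \qed

\medskip\noindent\textbf{Proof of Theorem~\ref{thm:lower}.} We may assume $\varepsilon<\min\{p,a,(b-a)/3\}$. It suffices to prove the two limits with $7\varepsilon$ in place of $\varepsilon$.

\emph{Step 1: a planar spiral.} Identify $\mathbb R^2$ with $\mathbb C$. Consider a chain $(f_t)$ on the $n$-th roots of unity, with $n\ge3$. With probability $1-1/n$ it rotates by a fixed angle $\vartheta_0\in(2\pi/n)\mathbb Z$, and otherwise it jumps to a uniform root. With feature vector $f_t$, its mean TD matrix $A_\circ$ is multiplication by
\[
\tfrac12\big(1-\gamma(1-1/n)e^{-\ii\vartheta_0}\big).
\]
As $n\to\infty$ and $\vartheta_0\to\arccos\gamma$, the argument $\psi'$ of this number tends to $\arcsin\gamma$. Fix $n$ and $\vartheta_0$ with $\psi'>0$ and $\tan^2(\psi'/2)>p-\varepsilon$. Put $\chi=(\pi-\psi')/2$, $q=\tan\chi=\cot(\psi'/2)$ and $Q=e^{4\pi q}$.

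For a phase $\varphi$ to be chosen, let $v(y)=e^{\ii(\varphi-y)}$. Define the positive definite $2\times2$ matrices
\[
N(\vartheta)=\int_\vartheta^\infty e^{-2qy}\,v(y)v(y)^\top dy .
\]
In complex notation, $vv^\top z=(z+v^2\bar z)/2$. Along the spiral $z(\vartheta)=e^{(1/q-\ii)\vartheta}$, integration therefore gives
\[
N(\vartheta)A_\circ z(\vartheta)=\frac{e^{-2q\vartheta}}{4q}\Big(1+\frac q{q+\ii}\,e^{2\ii(\varphi-\psi')}\Big)A_\circ z(\vartheta).
\]
As $\varphi$ varies, the bracket traces the circle with center $1$ and radius $\sin\chi$. Choose $\varphi$ so that its argument is $\chi$. Then $-NA_\circ z/z$ has argument $\chi+\psi'-\pi=-\chi$, which is also the argument of $z'/z=1/q-\ii$. After a smooth increasing time change $u=u(\vartheta)$, the spiral thus solves $dz/du=-NA_\circ z$.

The transition matrix of this equation over $\vartheta\in[0,2\pi]$ has the eigenvalue
\[
e^{2\pi/q}=Q^{\tan^2(\psi'/2)/2}>Q^{(p-\varepsilon)/2}>1 .
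\]
Its determinant lies in $(0,1)$, because $\tr(NA_\circ)>0$. So its other eigenvalue lies in $(0,1)$.

\emph{Step 2: diagonal step-sizes.} For $K\ge3$, let $F$ be the $2\times K$ matrix with columns $v(2\pi i/K)$. Let $\mathcal D(\vartheta)$ be diagonal, with entries
\[
\mathcal D_{ii}(\vartheta)=\int_\vartheta^\infty e^{-2qy}\,\mathbf 1\Big\{y\bmod2\pi\in\Big[\tfrac{2\pi(i-1)}K,\tfrac{2\pi i}K\Big)\Big\}\,dy .
\]
These entries are positive, Lipschitz and non-increasing, and $\mathcal D(2\pi)=\mathcal D(0)/Q$. Also, $F\mathcal DF^\top\to N$ uniformly as $K\to\infty$. Let $\mathcal T$ be the transition matrix, over the same time interval as in Step 1, of
\[
dx/du=-\mathcal D\,\big(F^\top A_\circ F+c_1^2I/K\big)x .
\]
If $c_1=0$, then $Fx$ follows the planar equation with $F\mathcal DF^\top$ in place of $N$, and $\ker F$ is fixed pointwise. The eigenvalues of $\mathcal T$ are then the two planar ones and $1$. Choose $K$ large and then $c_1>0$ small. By continuity, $\mathcal T$ has a simple, real, strictly dominant eigenvalue $\Lambda\ge Q^{(p-\varepsilon)/2}$. Thus $\norm{\mathcal T^i}=O(\Lambda^i)$. Let $v_*$ be a corresponding unit left eigenvector.

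The state of our problem is $(f_t,w_t,r_t)$. Here $w_t$ is uniform on the $2K$ signed coordinate vectors, the reward $r_t$ is a uniform sign, and both are drawn independently at every step. The features are $\phi=c_0(F^\top f+c_1w)$, with $c_0>0$ chosen so that $\norm\phi\le1$. Assumption~\ref{ass} holds, and
\[
A=c_0^2\big(F^\top A_\circ F+c_1^2I/K\big),\qquad\theta^*=0,\qquad\xi_t=r_t\phi(s_t).
\]
From now on, regard $\mathcal D$ as a function of $u\in[0,U]$. After rescaling $\mathcal D$ and $u$, we may assume that $d_0I\preceq\mathcal D\preceq I$ for some $d_0>0$, and that $\mathcal T$ is the transition matrix of $dx/du=-\mathcal D(u)Ax$. The constants below may depend on this problem and on $a,b,\varepsilon$.

\emph{Step 3: bursts.} A \emph{stage} of scale $\alpha$ uses the step-sizes $\alpha\mathcal D(\alpha j)$ for $0\le j<\lfloor U/\alpha\rfloor$. A \emph{burst} at time $s$ runs consecutive stages of scales $\alpha_i=s^{-a-3\varepsilon}Q^{-i}$, for $i=0,1,\dots$. Its step-sizes are non-increasing, since $\mathcal D(U)=\mathcal D(0)/Q$. Let $y_i$ be the error at the start of stage $i$.

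With probability at least $1-2/s$, the event $\mathcal E(T,1/T)$ holds for all powers of two $T\ge s$. Stage $i$ ends by time $s+O(1/\alpha_i)$, so during this stage we may take $\nu^2=O(\log(1/\alpha_i))$. The norms of its step-sizes sum to at most $U$. Hence its iterates and their path length are $O(1+\norm{y_i})$. By \eqref{eq:partial} and summation by parts, the partial sums of $M_t\zeta_t$ within the stage are $O(\nu\sqrt{\alpha_i}\,(1+\norm{y_i}))$. Gronwall's inequality, together with the $O(\alpha_i)$ error of Euler's method, gives
\[
\norm{y_{i+1}-\mathcal Ty_i}\le\delta_i(1+\norm{y_i}),\qquad\delta_i=O\Big(\sqrt{\alpha_i\log(1/\alpha_i)}\Big).
\]
Note that $\sum_i\delta_i=o(s^{-a/2-\varepsilon})$. Suppose now that
\begin{equation}\label{eq:seed}
\norm{x_s}\le1\qquad\text{and}\qquad|v_*^\top x_s|\ge s^{-a/2-\varepsilon}.
\end{equation}
A second application of Gronwall's inequality gives $\norm{y_i}=O(\Lambda^i)$. Consequently $|\Lambda^{-i}v_*^\top y_i-v_*^\top y_0|=O(\sum_j\delta_j)$. For large $s$, we conclude that
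\begin{equation}\label{eq:grow}
\norm{y_i}^2\ge\tfrac14\,s^{-a-2\varepsilon}\,Q^{(p-\varepsilon)i}\qquad\text{for all } i .
\end{equation}

\emph{Step 4: starting times.} Consider any deterministic non-increasing schedule that equals $t^{-a}I$ for all large $t$. We claim that \eqref{eq:seed} has probability arbitrarily close to one at some arbitrarily large deterministic times $s$.

Fix an integer $J$, and let $n_t=\lceil t^{a-\varepsilon}\rceil$ and $t_i=t+in_t$ for $1\le i\le J$. By Theorem~\ref{thm:rate} with $b=a$, almost surely $\norm{x_t}=O(t^{-a/2}\log^{3/2}t)$. Hence, for $i<i'$, almost surely as $t\to\infty$,
\[
t^a(x_{t_{i'}}-x_{t_i})=\sum_{j=t_i}^{t_{i'}-1}(t/j)^a(\xi_j-A_jx_j)=\sum_{j=t_i}^{t_{i'}-1}\xi_j+o(\sqrt{n_t}).
\]
Here the weights $(t/j)^a=1+O(n_t/t)$ were removed by summation by parts and Lemma~\ref{lem:event}. By the central limit theorem for finite Markov chains, $n_t^{-1/2}\sum_jv_*^\top\xi_j$ converges to a Gaussian. Since the rewards are independent signs, its variance is $(i'-i)\,v_*^\top\Sigma v_*>0$. On the other hand, $t^{a/2-\varepsilon}=o(\sqrt{n_t})$. So, with probability tending to one, at most one index $i$ has $|v_*^\top x_{t_i}|<t^{-a/2-\varepsilon}$. Averaging over $i$, one of the times $t_i$ satisfies \eqref{eq:seed} with probability at least $1-1/J-o(1)$. This proves the claim.

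\emph{Step 5: the schedules.} For (i), start with $M_0=I$ and $M_t=t^{-a}I$. Begin a burst at a large time $s$ given by Step 4, which does not affect $x_s$. End it after $i_*$ stages, where $i_*$ is the largest integer with $d_0\alpha_{i_*}\ge s^{-b}$. Then continue with $M_t=\min\{s^{-b},t^{-a}\}I$. The burst lasts $O(s^b)\le s$ steps. So, for large $s$, the schedule is non-increasing and stays within the required envelopes. Since $Q^{i_*}$ is of order $s^{b-a-3\varepsilon}$, inequality \eqref{eq:grow} shows that the squared error at the end of the burst is at least a constant times
\[
s^{-a-2\varepsilon+(p-\varepsilon)(b-a-3\varepsilon)}\ge s^{-\kappa-6\varepsilon}.
\]
The schedule eventually returns to $t^{-a}I$, so we can repeat the construction. Choose the $j$-th burst to succeed with probability at least $1-2^{-j}$. The Borel--Cantelli lemma proves (i).

For (ii), run a single burst forever, starting at a time for which \eqref{eq:grow} has probability at least $1-\varepsilon$. Stage $i$ occupies times of order $Q^i$ and has step-sizes of order $Q^{-i}$. So every entry of $M_t$ is of order $1/t$. By \eqref{eq:grow}, at the start of each stage $\norm{x_t}^2$ is at least a positive constant times $t^{p-\varepsilon}$. \qed

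\end{document}
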